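# How close to the oracle can a regular histogram be

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgé and Rozenholc assessed a rule for choosing the number of bins of a regular histogram by the ratio of its Hellinger risk to that of the best fixed choice. They tuned a penalized likelihood by simulation to bring this ratio close to one. We show that no deterministic penalty keeps it bounded, even on step densities with two jumps. We then give a rule, based on square roots of spacings, which satisfies an oracle inequality with leading constant one for every density. If the oracle risk is $r/n$, its ratio is $1+O(\sqrt{(\Omega+\log r)/r})$ for bounded densities. Here $\Omega$ measures the oscillation of the density between consecutive observations, and it stays bounded for piecewise polynomials, whatever their jumps and zeros. A matching lower bound shows that no rule can improve on either term.

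*Key words and phrases.* Regular histogram, Hellinger distance, oracle inequality, spacings, penalized maximum likelihood.

## 1 Introduction

Anyone who draws a histogram has to choose its number of bins, and would like to do as well as someone who knew the density. Birgé and Rozenholc (2002, Section 2.1) turned this wish into a criterion. The risk of the selected histogram is divided by the smallest risk of a histogram with a fixed number of bins, the *oracle*, and the ratio should tend to one, as uniformly as possible. They noted that this cannot hold when the oracle risk is very small. They took the squared Hellinger distance as their loss and insisted on allowing discontinuous densities. Their rule maximizes the log-likelihood minus $D-1+(\log D)^{2.5}$, where $D$ is the number of bins. This penalty came from a numerical minimization of the worst ratio over a set of piecewise polynomial densities.

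The Hellinger oracle inequalities that we know of, recalled in Section 4.1, have leading constants larger than one. They do not say whether the ratio can tend to one for such densities, or whether a well-chosen penalty is the way to get there. Our aim is to answer both questions.

The answer to the second one is negative. For every deterministic penalty, some density with two jumps gives a ratio at least of order $\sqrt{\log n}$. For the penalty above and for Akaike's, the ratio can be at least of order $\log n$.

The answer to the first one is positive, and the rule is as follows. Take an $n$-sample, $n\ge9$, from a density $f$ on $[0,1]$, and set
$$m=\lfloor n/3\rfloor,\qquad \ell=n-m,\qquad \gamma=n/\ell .$$
After identifying $0$ with $1$, the last $m$ observations cut $[0,1]$ into $m$ arcs $J_1,\dots,J_m$, which we call *gaps*. Let $I_1,\dots,I_D$ be the regular partition with $D$ bins, and let $N'_j$ count the first $\ell$ observations that fall in $I_j$. We take for $\hat D$ a maximizer over $1\le D\le n$ of
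$$\sqrt D\sum_{j=1}^D\phi(N_j')\sum_{i=1}^m\frac{|I_j\cap J_i|}{\sqrt{|J_i|}},\qquad\text{where }\ \phi(k)=\sum_{i=0}^k\binom ki\gamma^i(1-\gamma)^{k-i}\sqrt i. \tag{1.1}$$
The estimator is the ordinary histogram of all $n$ observations with $\hat D$ bins.

Its ratio tends to one for every piecewise polynomial or piecewise log-concave density which is not itself a regular histogram. This follows from a nonasymptotic inequality valid for all densities, whose remainder term we show to be of the best possible order.

Section 2 presents the tools behind (1.1) and Section 3 the three theorems. Section 4 relates them to earlier work. The remaining proofs are in the Appendix. Throughout, $c$ and $C$ denote positive universal constants which may change from line to line.

## 2 Some preliminary results

### 2.1 Risks and oracles

Let $N_j$ be the number of all observations in $I_j$, let $p_j=\int_{I_j}f$, and set
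$$\hat f_D=\frac Dn\sum_jN_j\mathbb 1_{I_j},\qquad \bar f_D=D\sum_jp_j\mathbb 1_{I_j}.$$
Norms and inner products are those of $\mathbb L_2[0,1]$. We write $s=\sqrt f$, so that $h^2(f,g)=\frac12\|s-\sqrt g\|^2=1-\langle s,\sqrt g\rangle$. The normalized loss, risk and oracle risk are
$$H_D=nh^2(f,\hat f_D),\qquad r_D=\mathbb E H_D,\qquad r=\min_{D\le n}r_D.$$
The ratio of a possibly randomized rule $\tilde D$ is $\mathcal R(\tilde D,f)=\mathbb EH_{\tilde D}/r$.

Let $\Pi_D$ be the orthogonal projection onto the span of the functions $e_j=\sqrt D\,\mathbb 1_{I_j}$, and put
$$\sigma_j=\langle s,e_j\rangle,\qquad B_D=\|s-\Pi_Ds\|^2=\sum_j(p_j-\sigma_j^2),\qquad V_D=\sum_j(np_j\wedge1).$$
Finally let $w=\int(f\wedge1)$, and note that $w\ge1/\|f\|_\infty$.

**Lemma 1** *For all $f$ and $D$, $\ r_D\ge nB_D/2$ and $w(D\wedge n)\le V_D\le C(1+r_D)$.*

We also use Theorem 1 and Lemma 1 of Birgé and Rozenholc (2002). The former gives
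$$r_D\le nh^2(f,\bar f_D)+D/2. \tag{2.1}$$
The latter gives, for a binomial $\mathcal B(n,p)$ variable $N$ with mean $\lambda$,
$$0\le\lambda-\sqrt\lambda\,\mathbb E\sqrt N\le\tfrac12\qquad\text{and}\qquad\lambda-\sqrt\lambda\,\mathbb E\sqrt N=\tfrac{1-p}8+O(1/\lambda). \tag{2.2}$$

By Lemma 1, $r$ is the infimum of $r_D$ over all $D\ge1$ as soon as $1+r\le cwn$. By (2.1), this holds for any given $f$ when $n$ is large.

### 2.2 Roughness between observations

For a gap $J$, let $f_J=f\mathbb 1_J/\int_Jf$ and let $u_J$ be the uniform density on $J$. We define the *roughness* of $f$ by
$$\Omega=\mathbb E\sum_{i=1}^mh^2(f_{J_i},u_{J_i}).$$
Each gap contributes at most one, however large a jump it contains.

**Proposition 1**

*(i) For every density, $\Omega\le C(1+r)$.*

*(ii) If $\log f$ has total variation $v$, then $\Omega\le1+v^2$. If it is Hölder with exponent $\beta\le1/2$ and constant $L$, then $\Omega\le1+L^2m^{1-2\beta}$.*

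*(iii) Suppose that $[0,1]$ splits into $k$ intervals, on each of which $f$ is log-concave or is a polynomial of degree at most $d$. Then $\Omega\le C_dk$, where $C_d$ depends only on $d$.*

*(iv) Suppose that $[0,1]$ splits into $k$ intervals on which $f$ is monotone. Then $\Omega\le Ck\eta^{-1}\log(n\int f^{1+\eta})$ for $0<\eta\le1$.*

### 2.3 Square roots of spacings

The Hellinger loss is an affine function of $s$, so we need to estimate linear functionals of $s$. We use
$$\hat s=c_m\sum_{i=1}^m\frac{\mathbb 1_{J_i}}{\sqrt{|J_i|}},\qquad c_m=\frac{\Gamma(m+1/2)}{\Gamma(3/2)\,m!}\le\frac2{\sqrt{\pi m}}.$$
The idea of estimating such functionals from spacings is due to Penev and Dechevsky (1997). The next result shows that the noise in $\hat s$ is sub-Gaussian in every direction, with no condition on $f$.

**Proposition 2** *For every density $f$ and every $g\in\mathbb L_2$,*
$$\|\mathbb E\hat s-s\|^2\le\frac{3\Omega}m\qquad\text{and}\qquad\log\mathbb E\exp\langle\hat s-\mathbb E\hat s,g\rangle\le\frac{6\|g\|^2}m .$$

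### 2.4 Extrapolated counts

Validating a histogram built on $\ell$ observations would target the oracle for the wrong sample size. The function $\phi$ corrects this, by an extrapolation of the type introduced by Good and Toulmin (1956). Set
$$\hat t_D=n^{-1/2}\sum_j\phi(N_j')e_j .$$
The criterion (1.1) is then a constant multiple of $\langle\hat s,\hat t_D\rangle$.

**Proposition 3** *Let $\ell$ be any integer in $[2n/3,n]$. For all $f$, $D\ge1$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$|n\langle s,\hat t_D\rangle-n+r_D|\le C\sqrt{(r_D+x)x}\qquad\text{and}\qquad n\|\hat t_D-s\|^2\le C(r_D+x).$$

For $\ell=n$ we have $\hat t_D=\hat f_D^{1/2}$. Hence, with the same probability,
$$|H_D-r_D|\le C\sqrt{(r_D+x)x}. \tag{2.3}$$

## 3 From the criterion to the oracle

### 3.1 The performance of the rule

**Theorem 1** *Let $f$ be any density on $[0,1]$, and set $\Lambda=\log\big(e+\min\{n,(1+r)/w\}\big)$. For $x\ge1$, with probability at least $1-Ce^{-x}$,*
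$$h(f,\hat f_{\hat D})\le\min_{D\le n}h(f,\hat f_D)+C\sqrt{\frac{\Omega+\Lambda+x}n}. \tag{3.1}$$
*Consequently, if $r>0$,*
$$\mathcal R(\hat D,f)\le\Big(1+C\sqrt{(\Omega+\Lambda)/r}\Big)^2. \tag{3.2}$$

*Remark:* Birgé and Rozenholc observed that a data-driven rule can beat the oracle by adapting to the sample. Inequality (3.1) compares $\hat D$ with the best choice for the sample at hand, which no rule can beat.

*Proof:* The rule maximizes $T(D)=n\langle\hat s,\hat t_D-s\rangle$, and
$$T(D)+r_D=\big[n\langle s,\hat t_D\rangle-n+r_D\big]+n\langle\hat s-s,\hat t_D-s\rangle .$$
Since $\hat s$ and $\hat t_D$ are independent, Proposition 2 bounds the last term in absolute value by $C\sqrt{n(\Omega+x)}\,\|\hat t_D-s\|$, with probability at least $1-2e^{-x}$. By Proposition 3 and (2.3), with probability at least $1-Ce^{-x}$,
$$|T(D)+r_D|+|H_D-r_D|\le C\sqrt{(r_D+x)(\Omega+x)}. \tag{3.3}$$

We apply this to all $D\le n$ at once, with $x+2\log D$ in place of $x$. Put $\Delta_D=\sqrt{r_D}-\sqrt r$ and $y=\Omega+\Lambda+x$. Lemma 1 and the inequality $1+r_D\le(1+r)(1+\Delta_D)^2$ give $\log D\le C+\Lambda+2\Delta_D$. So, with probability at least $1-Ce^{-x}$, the left side of (3.3) is bounded for all $D\le n$ by
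$$\varepsilon_D=C\Big[\sqrt{r_D(y+\Delta_D)}+y+\Delta_D\Big],$$
which increases with $r_D$.

Let $D$ be either $\hat D$ or a minimizer of $H_D$. Comparing it with a minimizer of $r_D$ gives $r_D-r\le2\varepsilon_D$. Now $r_D-r\ge\Delta_D\sqrt{r_D}\ge\Delta_D^2$. Whichever of $\sqrt{r_D(y+\Delta_D)}$ and $y+\Delta_D$ is the larger, we get $\Delta_D^2\le C(y+\Delta_D)$, hence $\Delta_D\le C\sqrt y$.

It follows that $|H_D-r|\le3\varepsilon_D\le C(\sqrt{ry}+y)$. Thus $|\sqrt{H_D}-\sqrt r|\le C\sqrt y$ for both choices of $D$, which proves (3.1). Integrating the tail and using Minkowski's inequality gives (3.2). □

**Corollary 1** *Let $f$ be piecewise polynomial or piecewise log-concave, or let $\log f$ have bounded variation. If $f$ is not piecewise constant on any regular partition, then $r\to\infty$ as $n\to\infty$, and*
$$\mathcal R(\hat D,f)\le1+O\big(\sqrt{\log r/r}\big).$$

Indeed, $\Omega$ is bounded by Proposition 1, and $r\to\infty$ by Lemma 1 because every $B_D$ is positive. The bound is uniform over bounded piecewise polynomials with $r\ge2$, once the sup-norm bound, the degree and the number of pieces are fixed.

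For a piecewise monotone density in some $\mathbb L_p$ with $p>1$, the right side of (3.2) tends to one whenever $r/\log n\to\infty$. With no assumption at all, Proposition 1(i) still gives $\mathbb EH_{\hat D}\le C(r+\Lambda)$.

### 3.2 The best possible ratio

Let $\mathcal F_n(\rho,k)$ be the set of densities bounded by $2$ for which $\rho/2\le r\le\rho$ and $\Omega\le k$.

**Theorem 2** *There is a constant $\rho_0$ such that, for $\rho\ge\rho_0$, $2\le k\le\rho$ and $n\ge n_0(\rho,k)$,*
$$1+c\sqrt{\frac{k+\log\rho}\rho}\le\inf_{\tilde D}\sup_{f\in\mathcal F_n(\rho,k)}\mathcal R(\tilde D,f)\le\sup_{f\in\mathcal F_n(\rho,k)}\mathcal R(\hat D,f)\le1+C\sqrt{\frac{k+\log\rho}\rho},$$
*where the infimum is over all selection rules.*

Thus $\hat D$ has the optimal excess over one, up to a constant, without knowing $\rho$ or $k$. Over these classes, the ratio can tend to one as $\rho\to\infty$ if and only if $k=o(\rho)$.

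### 3.3 The limits of penalized likelihood

By a penalty we mean a function $\mathrm{pen}(D)$ which is finite on a nonempty finite set of integers and equal to $+\infty$ elsewhere. It may depend on $n$ but not on the data. Let $D_{\rm pen}$ maximize $L_n(D)-\mathrm{pen}(D)$, where $L_n(D)=\sum_jN_j\log(DN_j/n)$. Consider the densities
$$f_\alpha=\frac1{2\alpha}\mathbb 1_{[0,\alpha]\cup[1-\alpha,1]},\qquad\frac14\le\alpha\le\frac25 .$$

**Theorem 3**

*(i) For all sufficiently large $n$ and every penalty, $\ \sup_\alpha\mathcal R(D_{\rm pen},f_\alpha)\ge c\sqrt{\log n}$.*

*(ii) Suppose that $0\le\mathrm{pen}(D)\le2D$ for $D\le\sqrt n$, as for the penalties of Akaike and of Birgé and Rozenholc. Then $\sup_\alpha\mathcal R(D_{\rm pen},f_\alpha)\ge c\log n$ for all sufficiently large $n$. Moreover, for Lebesgue-almost every $\alpha$,*
$$\limsup_{n\to\infty}\ \mathcal R(D_{\rm pen},f_\alpha)/\sqrt{\log n}>0 .$$

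These densities are far from the uniform, and $r\ge n^{1/4}$ in all the examples used in the proof. On the same examples the ratio of $\hat D$ is therefore at most $1+o(1)$.

The cause is simple. Suppose that $f_\alpha$ occupies a small fraction $t$ of a bin, with mass $\mu$. This bin contributes about $\mu$ to the Hellinger bias, but the likelihood charges it $\mu\log(1/t)$. The value of $t$ depends on the arithmetic of $\alpha$, which a penalty cannot know.

## 4 Comparison with earlier results

### 4.1 Some historical background

For the $\mathbb L_2$-loss, Stone (1985) obtained an asymptotically optimal choice of histogram, and Lerasle (2012) gave nonasymptotic inequalities with leading constant close to one. Saumard and Navarro (2021) proved sharp inequalities for the Kullback–Leibler loss, under moment conditions on the density. In both cases the unknown part of the loss is linear in $f$ and can be estimated by a sample mean.

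This is not so for the Hellinger loss. Kanazawa (1993) related the asymptotically optimal binwidth to Akaike's criterion under smoothness assumptions. Castellan (1999) bounded the Hellinger risk of penalized likelihood in terms of the Kullback–Leibler bias, for densities bounded away from zero. Theorem 3 shows that no such rule competes with the Hellinger oracle in general.

Procedures based on robust tests (Birgé, 2006; Baraud and Birgé, 2009) need no assumption on $f$, but their bounds lose a constant factor. This factor is $390$ in Theorem 1 of the latter paper. For the $\mathbb L_1$-loss, Devroye and Lugosi (2004) obtained the factor $3$.

The construction of Penev and Dechevsky (1997) was extended to nearest neighbours by Aya-Moreno, Geenens and Penev (2018). The closest antecedent of (1.1) is the Hellinger–Bhattacharyya cross-validation that these authors proposed for wavelet estimators (2022); see also Geenens and Lafaye de Micheaux (2022). We know of no oracle inequality for those criteria.

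Two devices in our proofs come from elsewhere. Proposition 2 uses the coupling of Marton (1996). The second part of the proof of Theorem 2 hides oscillations at a scale that the sample cannot resolve, as in the $\mathbb L_1$ lower bounds of Chan, Diakonikolas, Servedio and Sun (2014) and of Bousquet, Kane and Moran (2019).

### 4.2 Further comments

Proposition 2 applies beyond histograms. Let $g_1,\dots,g_M$ be any densities independent of $\hat s$, such as kernel estimators built on the other observations. Let $\hat g$ maximize $\langle\hat s,\sqrt{g_j}\rangle$ and let $g^*$ minimize $h(f,g_j)$. Then
$$h^2(f,\hat g)-h^2(f,g^*)\le\big\langle\hat s-s,\sqrt{\hat g}-\sqrt{g^*}\big\rangle .$$
Since $\|\sqrt{\hat g}-\sqrt{g^*}\|\le\sqrt2\,[h(f,\hat g)+h(f,g^*)]$, a union bound gives, with probability at least $1-e^{-x}$,
$$h(f,\hat g)\le\min_jh(f,g_j)+\sqrt{6\Omega/m}+7\sqrt{(x+\log M)/m}.$$

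The criterion (1.1) may be averaged over any fixed collection of splits of the sample. Theorem 1 still holds, because (3.3) is equivalent to a family of moment bounds, and these are preserved by averaging.

We have not optimized the constants or run simulations. Our results do not contradict the good behaviour that Birgé and Rozenholc observed for $n\le1000$, and we make no claim that $\hat D$ does better at such sample sizes.

## 5 Appendix

### 5.1 Proof of Lemma 1

By Pythagoras, $2H_D=nB_D+\sum_j(\sqrt{N_j}-\sqrt n\sigma_j)^2$. Hence $2r_D\ge nB_D+\sum_j\mathrm{Var}\sqrt{N_j}$.

Let $N,N^*$ be independent $\mathcal B(n,p)$ variables with $p\le1/2$. If $np\le1$, then $\mathrm{Var}\sqrt N\ge\mathbb P[N=0]\,\mathbb P[N\ge1]\ge cnp$. If $np>1$, Cauchy–Schwarz gives
$$(np)^2\le\big(\mathbb E(N-N^*)^2\big)^2\le2\,\mathrm{Var}\sqrt N\ \mathbb E\big[(N-N^*)^2(\sqrt N+\sqrt{N^*})^2\big]\le C(np)^2\,\mathrm{Var}\sqrt N .$$
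At most one bin has $p_j>1/2$, so $V_D\le C(1+r_D)$. Finally, $V_D\ge\int(nf\wedge D)\ge w(D\wedge n)$. □

### 5.2 Proof of Proposition 1

Let $W(x)$ be the mass, under $f$, of the gap containing a given point $x$. Cutting the circle at $x$ shows that $W(x)$ is the sum of two uniform spacings. It is therefore Beta$(2,m-1)$, and
$$\mathbb E\,W(x)^{-1}=m,\qquad\mathbb E\,W(x)^{-1/2}=1/c_m. \tag{5.1}$$
If $\vartheta$ is the angle between $s\mathbb 1_J$ and $\mathbb 1_J$, then for every constant $a$,
$$h^2(f_J,u_J)=1-\cos\vartheta\le\sin^2\vartheta\le\int_J(s-a)^2\Big/\int_Jf. \tag{5.2}$$
Taking $a=\inf_Js$ gives $h^2(f_J,u_J)\le1\wedge\omega_J^2$, where $\omega_J$ is the oscillation of $\log f$ on $J$.

(i) A gap which is not contained in one bin starts at the last of the $m$ observations in some bin. The expected number of such gaps is at most $V_D$. By (5.2), the other gaps contribute at most $\int(s-\Pi_Ds)^2/W$, whose expectation is $mB_D$. Now apply Lemma 1.

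(ii) The gap containing $0$ contributes at most one. For the others, sum the bounds $\omega_J^2$, using $\sum_J|J|^{2\beta}\le m^{1-2\beta}$ in the Hölder case.

(iii) Subdivide into at most $C_dk$ open intervals on which $f$ is either zero, or positive and monotone. At most $C_dk$ gaps contain an endpoint of these intervals. By symmetry, it remains to treat the gaps inside an interval $(a,b)$ where $f$ is positive and nondecreasing.

Let $G(x)=\int_a^xf$. We claim that $(\log f)'\le A(\log G)'$ almost everywhere. In the log-concave case this holds with $A=1$, by integrating $f(y)\le f(x)\exp[-(x-y)(\log f)'(x)]$ over $y\in(a,x)$. In the polynomial case it holds with $A=2d^2$, since Markov's inequality for polynomials gives
$$f'(x)\le2d^2f(x)/(x-a)\le2d^2f(x)^2/G(x).$$
Given the number of observations in $(a,b)$, their images under $G$ are uniform. The logarithm of the ratio of the $(i+1)$-th to the $i$-th uniform order statistic is exponential with mean $1/i$. The gaps inside $(a,b)$ thus contribute at most $2A^2\sum_ii^{-2}$.

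(iv) Let $T=(m\int f^{1+\eta})^{1/\eta}$. An observation $X$ satisfies $f(X)\notin[1/m,T]$ with probability at most $2/m$. So, on average, at most $k+4$ gaps have such an endpoint or contain an endpoint of one of the $k$ intervals. For the other gaps, monotonicity gives $\sum_J\omega_J\le k\log(mT)$, and $1\wedge\omega_J^2\le\omega_J$. □

### 5.3 Proof of Proposition 2

By (5.1), the random function $c_ms/\sqrt W$ has expectation $s$. Therefore
$$\|\mathbb E\hat s-s\|^2\le\mathbb E\big\|\hat s-c_ms/\sqrt W\big\|^2=2c_m^2\Omega\le3\Omega/m .$$

For a configuration $y=(y_1,\dots,y_m)$ of distinct points, write
$$Z(y)=\langle\hat s,g\rangle=\sum_Jb_J,\qquad b_J=c_m|J|^{-1/2}\int_Jg .$$
Then $\sum_Jb_J^2\le c_m^2\|g\|^2$, and in particular $Z$ is bounded. Let $a_i(y)$ be the sum of $|b_J|$ over the two gaps adjacent to $y_i$. We have $\sum_ia_i(y)^2\le v$, where $v=4c_m^2\|g\|^2$.

When some points are deleted, gaps merge into larger gaps $J^*$, and $b_{J^*}=\sum_{J\subset J^*}\sqrt{|J|/|J^*|}\,b_J$. (If no point remains, the only gap is the whole circle.) Hence $Z$ changes by at most the sum of $a_i(y)$ over the deleted points. Comparing two configurations with their common part, we get
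$$Z(u)-Z(y)\le\sum_i[a_i(u)+a_i(y)]\mathbb 1_{u_i\ne y_i}. \tag{5.3}$$

Let $P$ be the law with density $f$, and let $Q$ have density proportional to $e^Z$ with respect to $P^{\otimes m}$. Let $K$ be the Kullback–Leibler divergence of $Q$ from $P^{\otimes m}$. We build $Y\sim P^{\otimes m}$ and $U\sim Q$ one coordinate at a time. Given the past, $(Y_i,U_i)$ is a maximal coupling of $P$ and $q_iP$, where $q_iP$ is the conditional law of $U_i$ given $U_1,\dots,U_{i-1}$ under $Q$.

The later $Y_j$ are independent of the past, and the later $U_j$ depend on it only through the earlier coordinates of $U$. Hence
$$\mathbb P[Y_i\ne U_i\mid Y,U_1,\dots,U_{i-1}]=(1-q_i(Y_i))_+,\qquad\mathbb P[Y_i\ne U_i\mid U]=(1-1/q_i(U_i))_+ .$$
Taylor's formula gives $(1-q)_+^2+q(1-1/q)_+^2\le2(q\log q-q+1)$. By the chain rule for $K$, the expected squares of these $2m$ conditional probabilities sum to at most $2K$.

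Now (5.3) and Cauchy–Schwarz give $\mathbb EZ(U)-\mathbb EZ(Y)\le2\sqrt{vK}$. Since $\log\mathbb Ee^{Z(Y)}=\mathbb EZ(U)-K$, we conclude that
$$\log\mathbb Ee^{Z(Y)-\mathbb EZ(Y)}\le2\sqrt{vK}-K\le v\le6\|g\|^2/m.\qquad\square$$

### 5.4 Proof of Proposition 3

*The function $\phi$.* Let $\pi_0$ be the image of the measure $(2\sqrt\pi)^{-1}t^{-3/2}dt$ on $(0,\infty)$ under $u=1-e^{-t}$. Then $\sqrt k=\int[1-(1-u)^k]\,d\pi_0(u)$, and the binomial formula gives
$$\phi(k)=\int[1-(1-\gamma u)^k]\,d\pi_0(u),\qquad\phi(k+1)-\phi(k)=\int\gamma u(1-\gamma u)^k\,d\pi_0(u).$$
Since $1\le\gamma\le3/2$, the region $\gamma u\ge1/2$ contributes $O(2^{-k})$ to the last integral. On its complement, $\pi_0$ has density $(2\sqrt\pi)^{-1}u^{-3/2}(1+O(u))$. Evaluating the resulting beta integrals and then summing, we obtain, uniformly in $\gamma$,
$$\phi(k+1)-\phi(k)=\frac{\sqrt\gamma}{2\sqrt{k+1}}+O\big((k+1)^{-3/2}\big),\qquad|\phi(k)-\sqrt{\gamma k}|\le C(k\wedge1). \tag{5.4}$$

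*The expectation.* With $z=np_ju$,
$$\mathbb E\phi(N_j')-\mathbb E\sqrt{N_j}=\int\big[(1-z/n)^n-(1-z/\ell)^\ell\big]\,d\pi_0(u).$$
If $z\le\ell$, both powers lie in $[e^{-z}(1-z^2/\ell),e^{-z}]$. If $\ell<z\le n$, both have absolute value at most $2^{-\ell}$. So the integrand is bounded in absolute value by $C(z\wedge1)/n$, and the integral by $C\sqrt{p_j/n}$. Since $n-r_D=\sqrt n\sum_j\sigma_j\mathbb E\sqrt{N_j}$ and $\sigma_j\le\sqrt{p_j}$,
$$|n\,\mathbb E\langle s,\hat t_D\rangle-n+r_D|\le C. \tag{5.5}$$

*The fluctuations.* Set $\lambda_j=\ell p_j$, $y_j=\sqrt\ell\sigma_j$ and $\beta_j=\sqrt{\lambda_j}-y_j\ge0$. Then $\sum_j\beta_j^2\le nB_D$, so Lemma 1 gives
$$S:=\sum_j\big[\beta_j^2+(\lambda_j\wedge1)\big]\le C(1+r_D).$$
We have $n\langle s,\hat t_D\rangle=n/2+\sum_jF_j(N_j')$, where $F_j(k)=\sqrt\gamma\,y_j\phi(k)-\gamma k/2$. By (5.4),
$$|F_j(k+1)-F_j(k)|\le C\big(1+|y_j-\sqrt{k+1}|\big)\big/\sqrt{k+1}.$$
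Lemma 2 below therefore applies to a constant multiple of the $F_j$. Together with (5.5), it proves the first inequality.

For the second one, (5.4) gives
$$n\|\hat t_D-s\|^2=nB_D+\sum_j\big(\phi(N_j')-\sqrt\gamma\,y_j\big)^2\le CnB_D+C\sum_j\Big[(N_j'\wedge1)+\tfrac12\big(\sqrt{N_j'}-\sqrt{\lambda_j}\big)^2\Big].$$
The last sum has expectation at most $2V_D$, and Lemma 2 applies to it as well. □

**Lemma 2** *Let $(N_j)$ be multinomial with means $\lambda_j$, let $\beta_j\ge0$, and set $S=\sum_j[\beta_j^2+(\lambda_j\wedge1)]$. Assume that, for all $j$ and $k$,*
$$|F_j(k+1)-F_j(k)|\le\int_{\sqrt k}^{\sqrt{k+1}}\big(1+\beta_j+|v-\sqrt{\lambda_j}|\big)\,dv .$$
*Then $\big|\sum_j[F_j(N_j)-\mathbb EF_j(N_j)]\big|\le C(\sqrt{Sx}+x)$ with probability at least $1-4e^{-x}$.*

*Proof:* Consider one cell and drop its index. Let $Z=|\sqrt N-\sqrt{\lfloor\lambda\rfloor}|$. Chernoff's bound and the inequality $k\log(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$ give $\mathbb P[|\sqrt N-\sqrt\lambda|\ge t]\le2e^{-t^2}$. If $\lambda<1$, then $Z^2=N$. In all cases,
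$$\mathbb E\big[e^{Z^2/2}-1\big]\le C(\lambda\wedge1).$$

Separating positive and negative increments, write $F-F(\lfloor\lambda\rfloor)$ as a difference of two nondecreasing functions vanishing at $\lfloor\lambda\rfloor$. Let $G$ be either of them, evaluated at $N$. Then $|G|\le bZ+Z^2$ with $b=2+\beta$.

Let $|z|\le1/4$. If $|z|b\le1$, then
$$\log\mathbb Ee^{z(G-\mathbb EG)}\le z^2\,\mathbb E\big[G^2e^{|zG|}\big]\le z^2b^2\,\mathbb E\big[(Z+Z^2)^2e^{Z+Z^2/4}\big]\le Cz^2b^2(\lambda\wedge1).$$
If $|z|b>1$, then $b\le2\beta$ and $|zG|\le z^2b^2+Z^2/2$. The left side is then at most $2z^2b^2+C\le Cz^2\beta^2$. In both cases it is at most $Cz^2[\beta^2+(\lambda\wedge1)]$.

Multinomial vectors are negatively associated (Joag-Dev and Proschan, 1983). Hence $\mathbb E\prod_je^{zG_j}\le\prod_j\mathbb Ee^{zG_j}$ for either sign of $z$. Chernoff's bound, applied to both tails of both sums, completes the proof. □

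### 5.5 Proof of Theorem 2

The upper bound follows from (3.2). For the lower bounds, here and in Section 5.6, we must allow for rules which exploit the fluctuations of the loss.

**Lemma 3** *If $f\le2$, then $\Xi=\sup_{D\ge1}(r_D/2-H_D)_+$ satisfies $\mathbb E\,\Xi\le C$.*

*Proof:* For $D\le n^2$, Lemma 1 gives $\log D\le C+2\log(1+r_D)$. Applying (2.3) with $x+2\log D$, we get $H_D\ge r_D/2-Cx$ for all such $D$, with probability at least $1-Ce^{-x}$. For $D>n^2$, the occupied bins have mass at most $2/n$, so that $H_D\ge n(1-\sqrt{2/n})\ge n/2\ge r_D/2$. □

By Lemma 1, we can also fix a constant $C_1\ge3$ with the following property: if $f\le2$ and $1\le t\le n/C_1$, then $r_D\ge t$ for all $D>C_1t$.

It suffices to prove an excess risk $\mathbb EH_{\tilde D}-r$ of order $\sqrt{\rho\log\rho}$, and one of order $\sqrt{\rho k}$ when $k\ge\log\rho$. In both parts, $\rho$ is large and fixed while $n\to\infty$.

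**First part: the term $\sqrt{\rho\log\rho}$.** Let $\chi_D(x)=\sqrt{12}\,(\{Dx\}-1/2)$, where $\{\cdot\}$ is the fractional part. Then
$$\Pi_D\chi_D=0,\qquad\chi_1-\Pi_D\chi_1=\chi_D/D,\qquad\langle\chi_D,\chi_\nu\rangle=\gcd(D,\nu)^2/(D\nu),$$
the last identity being Parseval's formula. Set $M=\lfloor4\rho\rfloor$, $b^2=M^3/2$ and $\tau=1.2\sqrt{\log M}$. For integers $\nu\in[M,M+M^{3/4}]$, define
$$g_\nu=b\chi_1-\tau\chi_\nu,\qquad f^\nu=1+g_\nu/\sqrt n,\qquad f^0=1+b\chi_1/\sqrt n .$$

Let $\xi$ be a Gaussian white noise. Under $f^\nu$, the central limit theorem shows that the variables $8H_D$, $D\le C_1M$, converge jointly in law to $Q(D)-1+\eta_D$, where
$$Q(D)=\|g_\nu-\Pi_Dg_\nu\|^2+D,\qquad\eta_D=\|(\Pi_D-\Pi_1)\xi\|^2-(D-1).$$
Their moments converge too, by (2.1) and (2.3).

We first study $Q$. Put
$$\Theta(D)=\frac{b^2}{D^2}+D-\frac{3M}2=\frac{(D-M)^2(2D+M)}{2D^2}.$$
Then
$$Q(D)=\frac{3M}2+\Theta(D)-\frac{2\tau b}D\langle\chi_D,\chi_\nu\rangle+\tau^2\|\chi_\nu-\Pi_D\chi_\nu\|^2 .$$
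Since $\Theta(\nu)\le2\sqrt M$, we have, as $M\to\infty$,
$$Q(\nu)=3M/2-\big(1.2\sqrt2+o(1)\big)\sqrt{M\log M}. \tag{5.6}$$
For $D\ne\nu$ we use $\gcd(D,\nu)\le|D-\nu|$, which gives
$$\frac{2\tau b}D\langle\chi_D,\chi_\nu\rangle\le3\tau\sqrt M\,\frac{(D-M)^2+M^{3/2}}{D^2}\le\frac{6\tau\Theta(D)}{\sqrt M}+\frac{6\tau}M\Big(\Theta(D)+\frac{3M}2\Big).$$
Hence
$$Q(D)\ge3M/2+\Theta(D)/2-9\tau\qquad\text{for }D\ne\nu. \tag{5.7}$$
In particular $r/\rho$ is close to $3/4$. By Proposition 1(ii), $f^\nu\in\mathcal F_n(\rho,2)$ for large $n$.

Next we bound what can be gained from the noise. For $D\le D'$, set $t_i=\{iD'/D\}$, $0\le i<D$. These numbers are equidistributed on a regular grid of $[0,1)$, so the average of $t_i(1-t_i)$ is at most $1/6$. Summing over the bins of the two partitions,
$$\mathrm{tr}(\Pi_D\Pi_{D'})=DD'\sum_{I,I'}|I\cap I'|^2=\frac D{D'}\Big[D'-2\sum_it_i(1-t_i)\Big]\ge\frac{2D}3 .$$

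Suppose that $|D-M|\le M^{4/5}$. Then $\eta_M-\eta_D$ is a centred Gaussian quadratic form. Its eigenvalues lie in $[-1,1]$, and by the last display their squares sum to at most $v=(2/3+o(1))M$. Its log-Laplace transform at $z\in(0,1/2)$ is thus at most $z^2v/(1-2z)$. The expected maximum over these values of $D$ is therefore at most
$$(2+o(1))\sqrt{\tfrac23\cdot\tfrac45\,M\log M}\le1.465\sqrt{M\log M}.$$
Also $\mathbb E|\eta_M|\le\sqrt{2M}$.

For the other values $D\le C_1M$, we have $\Theta(D)\ge M^{3/5}$ and $\mathbb P[\eta_D\le-t]\le e^{-t^2/(4D)}$. The sum of $\mathbb E(-\eta_D-\Theta(D)/2)_+$ over these values is thus $o(1)$. For $D>C_1M$, we have $8H_D\ge4M-8\Xi$. Combining these facts with (5.7), we get for large $n$
$$\mathbb E_\nu\sup_{D\ne\nu}(3M/2-8H_D)_+\le1.47\sqrt{M\log M}. \tag{5.8}$$

Finally, let $\tilde D$ be any rule. There is a $\nu$ with $\mathbb P_0[\tilde D=\nu]\le M^{-3/4}$. Under $f^\nu$, the log-likelihood ratio of $f^\nu$ to $f^0$ converges in law to $\mathcal N(\tau^2/2,\tau^2)$, and $\tau^2/2=0.72\log M$. Consequently
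$$\mathbb P_\nu[\tilde D=\nu]\le M^{0.74}M^{-3/4}+\mathbb P_\nu\big[\log(d\mathbb P_\nu/d\mathbb P_0)>0.74\log M\big]$$
is as small as we wish when $M$, and then $n$, are large. By (5.6), $\mathbb E_\nu(3M/2-8H_\nu)^2\le CM\log M$. Using Cauchy–Schwarz on the event $\{\tilde D=\nu\}$ and (5.8) on its complement, we find
$$8\,\mathbb E_\nu H_{\tilde D}\ge3M/2-1.48\sqrt{M\log M}.$$
On the other hand, (5.6) gives $8r\le3M/2-1.69\sqrt{M\log M}$. This proves the first part.

**Second part: the term $\sqrt{\rho k}$, for $k\ge\log\rho$.** Let $q=\lfloor3\rho\rfloor$ and $\kappa=\epsilon k$, where $\epsilon$ is a small universal constant. Let $A_1,A_2$ be the two halves of $[1-1/q,1]$, and let $a\in[q/3,q/2]$.

Let $f^*$ be constant on each of $[0,1-1/q]$, $A_1$ and $A_2$, with masses $a/n$ and $\kappa/n$ on the last two. Divide $A_2$ into $L=3n^2$ equal intervals. For $\omega\in\{0,1\}^L$, obtain $f^\omega$ from $f^*$ by moving the mass of the $i$-th interval uniformly onto its left or right half, according to $\omega_i$.

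As long as no two observations share one of these intervals, the average of the laws $\mathbb P_\omega$ agrees with $\mathbb P_*$. The two laws are thus within $n^2/L=1/3$ in total variation, and every rule satisfies
$$\mathbb P_*[\tilde D\ne q]+\max_\omega\mathbb P_\omega[\tilde D=q]\ge2/3. \tag{5.9}$$

Set $\theta=1$ for $f^*$ and $\theta=2^{-1/2}$ for $f^\omega$. Bin $j$ contributes $np_j-\sqrt n\sigma_j\mathbb E\sqrt{N_j}\in[0,np_j]$ to the risk. By (2.2), for large $n$,
$$r_q=\frac q8+a+\kappa-(\sqrt a+\theta\sqrt\kappa)\sqrt{\frac{a+\kappa}2}+O(1),\qquad r_{2q}=\frac q4+(1-\theta)\kappa+O(1),$$
and $3q/8-C\le r_{jq}\le Cq$ for $3\le j\le C_1$.

All other values of $D$ have $r_D\ge q$. For $D>C_1q$, this is the choice of $C_1$. For smaller $D$ not divisible by $q$, the jump at $1-1/q$ keeps $B_D$ bounded away from zero as $n\to\infty$.

We have
$$r_q-r_{2q}=a-\sqrt{a(a+\kappa)/2}-q/8-\theta\Big[\sqrt{\kappa(a+\kappa)/2}-\kappa\Big]+O(1).$$
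Note that $(1-2^{-1/2})/3<1/8<(1-2^{-1/2})/2$. For small $\epsilon$, we can therefore choose $a$ so that the main term vanishes at $\theta=(1+2^{-1/2})/2$. Then $q$ is optimal for $f^*$ and $2q$ is optimal for each $f^\omega$, in both cases with a margin of $c\sqrt{\kappa q}$.

Moreover $r/\rho$ is close to $3/4$. A gap contributes to $\Omega$ only if it has an endpoint in $A_2$ or contains an endpoint of $A_1$ or $A_2$, so $\Omega\le2\kappa+3\le k$. All these densities thus belong to $\mathcal F_n(\rho,k)$.

By (5.9), under one of them the rule misses the optimal value with probability at least $1/3$. We use (2.3) for the values $jq$ with $j\le C_1$, and Lemma 3 for the others. This gives
$$\mathbb EH_{\tilde D}\ge r+c\sqrt{\kappa q}-C\sqrt q .$$
Since $\kappa\ge\epsilon\log\rho$, the last term is negligible when $\rho_0$ is large. □

### 5.6 Proof of Theorem 3

Write $\tilde L(D)=L_n(D)+n\log(2\alpha)$, and call the points $j/D$ the grid of $D$.

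**Lemma 4** *Let $p/q$ be irreducible, let $\alpha=p/q+\delta\in[1/4,2/5]$ with $q\le n\delta\le2q$, and set $A=\sqrt{n/q^3}$. Assume that $4\le A\le(\log n)/3$. Let $\mathcal G$ be the set of multiples of $q$ not exceeding $Aq/4$. For $n$ large, the following hold under $f_\alpha$.*

*(a) $cq\le r\le9q$, and every rule with $\mathbb P[\tilde D\notin\mathcal G]\ge0.8$ has ratio at least $cA$.*

*(b) With probability at least $0.9$, $\ \max_{D\in\mathcal G}\tilde L(D)\le-(q\log n)/6$.*

*(c) If $D\ge5$ and its grid meets $[\alpha,\alpha+\zeta]$, then $\tilde L(D)\ge-40n\zeta$ with probability at least $0.9$.*

*Proof:* For $D\ge5$, set $t=\{D\alpha\}$. If $t>0$, the two jumps lie in distinct bins. These have total mass $t/(\alpha D)$, and $\bar f_D=t/(2\alpha)$ on them. If $N^*$ observations fall in these bins, then
$$\tilde L(D)=-N^*\log(1/t)+K_D,\qquad K_D=\sum_jN_j\log\frac{N_j}{np_j}\ge0 .$$
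The first term is absent when $t=0$.

(c) If $t>0$, then $\mathbb EN^*\log(1/t)\le4n(1-t)/D\le4n\zeta$. Apply Markov's inequality.

(b) For $D\in\mathcal G$ we have $t=D\delta\le1/(2Aq)\le n^{-1/3}$. The variable $N^*$ is the same for all these $D$, and it is binomial with mean $n\delta/\alpha\ge5q/2$. So $N^*\ge q$ with probability tending to one.

Agrawal (2020) proved that $\mathbb Ee^{zK_D}\le(1-z)^{-(D-1)}$ for $0\le z<1$ and every multinomial law with $D$ cells. Hence $\mathbb P[K_D>2D]\le(2/e)^D$, and the sum of these bounds over $\mathcal G$ tends to zero. Outside these events, $\tilde L(D)\le-(q\log n)/3+Aq/2$ on $\mathcal G$, which gives (b).

(a) By (2.1), $r_q\le n\delta/\alpha+q/2\le9q$. Lemma 1 gives $r_D\ge cq$ on $\mathcal G$ and $r_D\ge cAq$ for $D>Aq/4$.

If $D\le Aq/4$ is not a multiple of $q$, the distance from $\alpha$ to its grid is at least $1/(qD)-\delta\ge Aq/n$. The bin containing $\alpha$ then contains an interval of length $Aq/n$ on which $s\ge1$, and another on which $s=0$. Thus $nB_D\ge Aq/2$.

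So $r_D\ge cAq$ for all $D\notin\mathcal G$. Lemma 3 then gives $\mathbb EH_{\tilde D}\ge cAq-C$. □

*Proof of (i).* Choose $q_1\equiv4\pmod6$ with $n/q_1^3\sim10^{-3}\log n$, and let $q_2=q_1+3$. For $q\in\{q_1,q_2\}$, both $\frac13-\frac1{3q}$ and $\frac13+\frac2{3q}$ lie on the grid of $q$. Set
$$\alpha_1=\Big(\frac13-\frac1{3q_1}\Big)+\frac{q_1}n,\qquad\alpha_2=\Big(\frac13+\frac2{3q_2}\Big)+\frac{q_2}n .$$
The fractions in parentheses have exact denominators $q_1$ and $q_2$, the latter because $q_2$ is odd. Lemma 4 applies to both values, with sets $\mathcal G_1$ and $\mathcal G_2$, and with $A$ of order $\sqrt{\log n}$.

Let $\zeta=2/(q_1q_2)$. Every multiple of $q_2$ has the grid point $\frac13-\frac1{3q_2}$ in $[\alpha_1,\alpha_1+\zeta]$. Every multiple of $q_1$ has the grid point $\frac13+\frac2{3q_1}$ in $[\alpha_2,\alpha_2+\zeta]$. Moreover $40n\zeta<(q_1\log n)/6$ for large $n$.

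Let $D^\circ$ minimize the penalty over $\mathcal G_1\cup\mathcal G_2$. If this minimum is infinite, (a) applies at once. Otherwise suppose that $D^\circ\in\mathcal G_2$. Under $f_{\alpha_1}$, (b) and (c) show that, with probability at least $0.8$, $D^\circ$ has a strictly larger likelihood than every element of $\mathcal G_1$. Its penalty is no larger, so $D_{\rm pen}\notin\mathcal G_1$, and (a) concludes. If $D^\circ\in\mathcal G_1$, use $f_{\alpha_2}$ in the same way.

*Proof of (ii).* Take the setting of Lemma 4, with $A\le10^{-3}\log n$. Choose $D^\circ\in[Aq/4,Aq/4+q)$ such that $pD^\circ\equiv-1\pmod q$. Its grid contains $p/q+1/(qD^\circ)$, which lies in $[\alpha,\alpha+4Aq/n]$. Also $D^\circ\le Aq/2\le\sqrt n$. By (c), with probability at least $0.9$,
$$\tilde L(D^\circ)-\mathrm{pen}(D^\circ)\ge-161Aq>-(q\log n)/6 .$$
By (b) and (a), the ratio is at least $cA$.

For the first assertion, take $q\equiv1\pmod3$ with $A\sim(\log n)/2000$, together with $p=(q-1)/3$ and $\delta=q/n$.

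For the second, let $a_j$ and $p_j/q_j$ be the partial quotients and convergents of $\alpha$. For even $j$, the difference $\delta_j=\alpha-p_j/q_j$ is positive and satisfies
$$a_{j+1}<1/(q_j^2\delta_j)<a_{j+1}+2 .$$
We use two classical facts, valid for almost every $\alpha$ (Khinchin, 1964, Theorems 30 and 31). First, given a positive sequence $\psi_j$, the inequality $a_j\ge\psi_j$ holds infinitely often if and only if $\sum1/\psi_j=\infty$. Second, $\log q_j$ is of order $j$.

It follows that, for almost every $\alpha$, we have $j\le a_{j+1}\le j^{3/2}$ for infinitely many even $j$. For these $j$, take $n=\lceil q_j/\delta_j\rceil$. Then $A^2$ is of order $a_{j+1}$ and $\log n$ is of order $j$. Hence $c\sqrt{\log n}\le A\le C(\log n)^{3/4}$, and the lower bound $cA$ applies. □

## References

AGRAWAL, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* **66**, 6297-6302.

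AYA-MORENO, C., GEENENS, G. and PENEV, S. (2018). Shape-preserving wavelet-based multivariate density estimation. *J. Multivariate Anal.* **168**, 30-47.

AYA-MORENO, C., GEENENS, G. and PENEV, S. (2022). Hellinger-Bhattacharyya cross-validation for shape-preserving multivariate wavelet thresholding. arXiv:2204.13854.

BARAUD, Y. and BIRGÉ, L. (2009). Estimating the intensity of a random measure by histogram type estimators. *Probab. Theory Relat. Fields* **143**, 239-284.

BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273-325.

BIRGÉ, L. and ROZENHOLC, Y. (2002). How many bins should be put in a regular histogram. Prépublication 721, Laboratoire de Probabilités et Modèles Aléatoires. Published in *ESAIM Probab. Statist.* **10** (2006), 24-45.

BOUSQUET, O., KANE, D. and MORAN, S. (2019). The optimal approximation factor in density estimation. arXiv:1902.05876.

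CASTELLAN, G. (1999). Modified Akaike's criterion for histogram density estimation. Technical Report, Université Paris-Sud, Orsay.

CHAN, S.-O., DIAKONIKOLAS, I., SERVEDIO, R.A. and SUN, X. (2014). Near-optimal density estimation in near-linear time using variable-width histograms. arXiv:1411.0169.

DEVROYE, L. and LUGOSI, G. (2004). Bin width selection in multivariate histograms by the combinatorial method. *Test* **13**, 129-145.

GEENENS, G. and LAFAYE DE MICHEAUX, P. (2022). The Hellinger correlation. *J. Am. Stat. Assoc.* **117**, 639-653.

GOOD, I.J. and TOULMIN, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**, 45-63.

JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286-295.

KANAZAWA, Y. (1993). Hellinger distance and Akaike's information criterion for the histogram. *Statist. Probab. Lett.* **17**, 293-298.

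KHINCHIN, A.Ya. (1964). *Continued Fractions.* University of Chicago Press.

LERASLE, M. (2012). Optimal model selection in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 884-908.

MARTON, K. (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* **6**, 556-571.

PENEV, S. and DECHEVSKY, L. (1997). On non-negative wavelet-based density estimators. *J. Nonparametr. Statist.* **7**, 365-394.

SAUMARD, A. and NAVARRO, F. (2021). Finite sample improvement of Akaike's information criterion. *IEEE Trans. Inform. Theory* **67**. arXiv:1803.02078.

STONE, C.J. (1985). An asymptotically optimal histogram selection rule. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 513-520. Wadsworth.
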